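# Lower bounds for deterministic interior-point algorithms that compute many search directions at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic algorithms for linear optimization that access a real constraint matrix only through Newton systems, and that solve $k$ such systems simultaneously in each round. Let the problem have $n$ variables ($n$ large), $\lfloor n/2\rfloor$ equations and initial duality gap $n$, and let the required accuracy be $\varepsilon\le n/8$. If the systems of a round share their scaling matrix and $k\le n^{1/11}$, then the optimal worst case number of rounds is $\Theta(\min\{n/k,\sqrt n\log(n/\varepsilon)\})$. Thus even an optimal combination of polynomially many kernel functions cannot improve the order of the short-step bound, unless the total number of solves is of order $n$. If each system has its own scaling matrix and $k\le n/\log^3n$, then $\Omega(\min\{n/k,\sqrt{n/k}\,\log(n/\varepsilon)/\log n\})$ rounds are necessary.

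**Keywords:** Linear optimization; Kernel function; Interior-point algorithm; Parallel complexity; Lower bound

## 1. Introduction

Since the work of Karmarkar [13], interior-point methods (IPMs) for linear optimization (LO) have been compared mainly by their number of iterations. Short-step primal–dual IPMs need $O(\sqrt n\log(n/\varepsilon))$ iterations [21], and much effort has gone into finding better search directions.

Kernel functions are a systematic source of such directions. Peng et al. [19] obtained the large-update bound $O(\sqrt n\log n\log(n/\varepsilon))$ with self-regular kernels, and Bai et al. [3] gave a general scheme of analysis. El Ghami et al. [9] obtained $O(n^{3/4}\log(n/\varepsilon))$ for a trigonometric kernel. The exponent was lowered to $2/3$ by Peyghami et al. [20] and by Li and Zhang [15], whose kernel is

$$\psi(t)=\frac{(t-1)^2}{2t}+\frac{(t-1)^2}{2}+\frac18\tan^2\frac{\pi(1-t)}{4t+2}.$$

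This function is a sum of three terms, and the search direction depends linearly on the kernel. So the coefficients need not be fixed in advance. With one factorization we can compute a direction for each term, or for each of $k$ kernels, and then select the best combination. Two directions already pay off in the methods of Ai and Zhang [1] and Karimi et al. [12]. We ask how much can be gained when $k$ grows with $n$.

We answer this for deterministic algorithms that access the constraints only through Newton systems. Scalings, right-hand sides, memory and all other computations are unrestricted. For large $n$, for $m=\lfloor n/2\rfloor$ equations and for $\varepsilon\le n/8$, we prove the following.

* With one scaling and $k\le n^{1/11}$ simultaneous right-hand sides per round, the optimal number of rounds is $\Theta(\min\{n/k,\sqrt n\log(n/\varepsilon)\})$ (Theorem 5.4). Up to a constant factor, one should either run the short-step method or compute the whole projection matrix.
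* With $k\le n/\log^3n$ different scalings per round, $\Omega(\min\{n/k,\sqrt{n/k}\,\log(n/\varepsilon)/\log n\})$ rounds are needed (Theorem 6.2).

The main point is the dependence on $k$. Treating a round as $k$ successive solves cannot give a lower bound better than order $\sqrt n\log(n/\varepsilon)/k$. The first result removes this loss completely.

Earlier lower bounds for IPMs restrict the trajectory. Todd and Ye [22] proved an $\Omega(n^{1/3})$ bound for a class of long-step methods. Mut and Terlaky [16] reached every exponent below $1/2$ for a predictor–corrector method. The constructions in [7,2] apply to methods that follow the central path.

Our proofs instead use the resisting oracle technique of Nemirovski and Yudin [18]. Parallel oracle complexity was studied for first-order methods in [17,4], and lower bounds for matrix–vector products appear in [6,8]. Those results concern oracles that do not solve rescaled linear systems. The randomized algorithms of [14,11] lie outside our model.

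Section 2 collects preliminaries, and Section 3 describes the class of algorithms. Section 4 develops the basic step of an adversary. Sections 5 and 6 prove the two complexity results.

## 2. Preliminaries

Let $e$ denote the all-one vector of the appropriate length. As in [15], we start from a feasible pair $x=s=e$. Up to a constant in the objective, the problem is then

$$(P)\qquad z(L)=\min\{e^Tx:\ x\in e+L,\ x\ge0\},$$

where $L=\ker A$ and $A\in\mathbb R^{m\times n}$ has rank $m$, $1\le m<n$. We put $\bar m=\min\{m,n-m\}$. The dual feasible slacks are the nonnegative vectors $s\in e+L^\perp$. For feasible $x$ and $s$,

$$n-e^Ts\le z(L)\le e^Tx, \tag{1}$$

and the two bounds differ by $x^Ts$.

A *Newton system* is specified by a symmetric positive definite *scaling* $G$ and a vector $g$. Its solution is the unique pair $(u,w)$ with

$$u\in L,\qquad w\in L^\perp,\qquad Gu+w=g. \tag{2}$$

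The direction $(\Delta x,\Delta s)$ of a kernel $\psi$ corresponds to $G=\operatorname{diag}(s/x)$ and $g=-\mu v\psi'(v)/x$. Here $v=\sqrt{xs/\mu}$, and operations are componentwise.

**Lemma 2.1.** *Let $U,W$ be orthogonal subspaces, each of dimension less than $\bar m$. Suppose that*

$$p,q\ge0,\qquad p-e\perp W,\qquad q-e\perp U,$$

*and put $\Gamma=n-e^Tp-e^Tq$. Then there are subspaces $L_1,L_2$ of dimension $n-m$ with $U\subseteq L_i\subseteq W^\perp$ and $z(L_2)-z(L_1)\ge\Gamma$.*

**Proof.** Choose $L_1$ between $U+\mathbb R(p-e)$ and $W^\perp$. Choose $L_2$ between $U$ and $(W+\mathbb R(q-e))^\perp$. The dimensions allow both choices. By (1), $z(L_1)\le e^Tp$ and $z(L_2)\ge n-e^Tq$. □

We use the following form of Freedman's inequality. The symbol $\mathbb E_t$ denotes expectation conditional on the history before step $t$.

**Lemma 2.2** ([10])**.** *Let $Y_t$ be adapted random variables with $|Y_t|\le b$ and $\sum_t\mathbb E_tY_t^2\le v$. The probability that some partial sum of $Y_t-\mathbb E_tY_t$ has absolute value at least $x>0$ is at most $2\exp(-x^2/(2v+4bx))$.*

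## 3. A generic algorithm with many search directions

The algorithms under consideration are described in Fig. 1.

```
Algorithm 1
Input: the dimensions m, n; a block size k; an accuracy ε.
begin
   for round = 1, ..., r do
   begin
      from all earlier answers, choose (G_1,g_1), ..., (G_k,g_k);
      receive the exact solutions of these k systems (2);
   end
   return an estimate of z(L);
end
```

**Fig. 1.** Generic algorithm with $k$ simultaneous Newton systems.

All choices are deterministic, and are otherwise arbitrary. The algorithm has a *common scaling* if $G_1=\dots=G_k$ within every round; this matrix may change between rounds. It is *$\varepsilon$-accurate* if its error is at most $\varepsilon$ for every $L$ of dimension $n-m$. By (1), this is the case if it always finds a feasible pair with gap at most $\varepsilon$.

**Remark 1.** The common scaling model contains the algorithm of [15] with any kernel, barrier update, threshold and line search. It also allows $k$ new kernels in each iteration, followed by exact optimization over the span of all directions found so far. A corrector whose right-hand side depends on an answer belongs to a later round.

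**Remark 2.** Suppose an adversary gives answers satisfying $Gu+w=g$, all lying in $U\times W$ with $U\perp W$. These are the true answers for every $L$ between $U$ and $W^\perp$. The algorithm therefore returns the same estimate on the two problems of Lemma 2.1, and $\varepsilon$-accuracy implies

$$\varepsilon\ge\Gamma/2. \tag{3}$$

## 4. The adversary and its properties

A *state* consists of a partition $B,R,R'$ of $\{1,\dots,n\}$, orthogonal subspaces $U,W$, and a number $\beta>0$, such that:

* **(S1)** the restriction maps $U\to\mathbb R^{R'}$ and $W\to\mathbb R^R$ are bijective;
* **(S2)** there are $x\in e+U$ and $s\in e+W$ with $x_{R'}=0$, $s_R=0$ and $x_B=s_B=\beta e$.

No sign condition is imposed on $x_R$ or $s_{R'}$. Initially $R=R'=\emptyset$, $U=W=\{0\}$ and $\beta=1$.

For $u\in\mathbb R^B$, let $Eu$ be the vector of $W^\perp$ that equals $u$ on $B$ and vanishes on $R'$. For $w\in\mathbb R^B$, let $Fw$ be the vector of $U^\perp$ that equals $w$ on $B$ and vanishes on $R$. Both exist and are unique by (S1), and

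$$(Eu)^T(Fw)=u^Tw. \tag{4}$$

The first lemma reduces a Newton system to the coordinates in $B$.

**Lemma 4.1.** *For every scaling $G$ there is a linear map $\pi:\mathbb R^n\to\mathbb R^B$ with kernel $GU+W$ and $\pi F=I$. The matrix $\bar G=\pi GE$ is symmetric positive definite.*

**Proof.** We have $\mathbb R^n=GU\oplus U^\perp$ and, by (S1), $U^\perp=W\oplus F\mathbb R^B$. This defines $\pi$.

For $u\in\mathbb R^B$, write $GEu=Gu_0+w_0+F\bar Gu$ with $u_0\in U$ and $w_0\in W$, and put $\tilde u=Eu-u_0$. For any two vectors $u,u'$, (4) gives $\tilde u'^TG\tilde u=u'^T\bar Gu$. By (S1), $\tilde u=0$ only if $u=0$. □

Next we construct a solution of the reduced system that has two large entries of opposite signs on each side. Let $\gamma>0$ and $H=(I+\gamma\bar G)^{-1}$, so that $0\prec H\prec I$. Let $\xi\in\mathbb R^B$ be a unit vector, and let $\eta\ge n^{-1/2}$ be smaller than a suitable absolute constant.

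A quadruple $(i,j,i',j')$ of distinct indices in $B$ is *admissible* if:

* $H_{ii},H_{jj}\le\frac12\le H_{i'i'},H_{j'j'}$;
* at these four indices, the entries of $\xi$, $H\xi$ and $He/\sqrt n$ have absolute value at most $\eta$;
* the off-diagonal entries of $H$ among these indices have absolute value at most $\eta$.

Let $\nu$ be supported on the quadruple, with

$$\nu_i=\frac{-1}{1-H_{ii}},\qquad \nu_j=\frac1{1-H_{jj}},\qquad \nu_{i'}=\frac1{H_{i'i'}},\qquad \nu_{j'}=\frac{-1}{H_{j'j'}}.$$

For real $\lambda$ define

$$u=\lambda\xi+H\nu,\qquad w=\lambda\xi-(I-H)\nu. \tag{5}$$

**Lemma 4.2.** *For an admissible quadruple, the equation $u^Tw=0$ has two nonzero real roots $\lambda$, whose sum is $O(\eta)$. For either root:*

(i) $\gamma\bar Gu+w=\lambda H^{-1}\xi$;

(ii) $|\lambda|\le3$ *and* $\|u\|,\|w\|\le7$;

(iii) *$w_i$ and $u_{i'}$ are $1+O(\eta)$, while $w_j$ and $u_{j'}$ are $-1+O(\eta)$;*

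(iv) *$e^Tu$ and $e^Tw$ are both $\lambda e^T\xi+O(\eta\sqrt n)$.*

**Proof.** The equation reads

$$\lambda^2+\lambda\,\xi^T(2H-I)\nu-\nu^TH(I-H)\nu=0.$$

Since $0<\|\nu\|\le4$, its constant term lies in $[-4,0)$. Its linear coefficient is $O(\eta)$ by admissibility. This proves the claim on the roots and (ii). Part (i) follows from $\gamma\bar G=H^{-1}-I$ and $u-w=\nu$. Parts (iii) and (iv) follow by inserting the admissibility bounds in (5). □

**Lemma 4.3.** *Let $u,w$ be as in Lemma 4.2, and let $0<\delta<1$. Put $J=\{i,j\}$, $J'=\{i',j'\}$ and $B_+=B\setminus(J\cup J')$. There are $u^0,w^0\in\mathbb R^B$ with*

$$u^0_{B_+}=w^0_{B_+}=-\delta e,\qquad u^0_{J'}=w^0_J=-e,\qquad e^Tu^0_J=e^Tw^0_{J'}=\tfrac12\delta^2|B_+|, \tag{6}$$

*such that*

$$U_+=U+E\operatorname{span}\{u,u^0\},\qquad W_+=W+F\operatorname{span}\{w,w^0\}$$

*form a state with partition $B_+,R\cup J,R'\cup J'$ and $\beta_+=(1-\delta)\beta$.*

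**Proof.** By Lemma 4.2(iii), $w_J$ and $(1,1)$ are linearly independent. So $u^0_J$ can be chosen to have the sum prescribed in (6) and to make $w^Tu^0=0$. Likewise choose $w^0_{J'}$ so that $u^Tw^0=0$. Equation (6) gives $(u^0)^Tw^0=0$. Hence $U_+\perp W_+$ by (4).

The two new generators of $U_+$ vanish on $R'$ and are independent on $J'$. The same holds for $W_+$ with $R$ and $J$. This proves (S1). The vectors $x+\beta Eu^0$ and $s+\beta Fw^0$ satisfy (S2). □

## 5. Complexity with a common scaling

The adversary applies Lemma 4.3 $k$ times per round. Linearity lets it choose $\xi\perp e$ in all but one of these steps, and in those steps it uses a much smaller $\delta$. The difficulty is to keep the final vectors $p,q$ nonnegative, because their entries depend on all later steps. We achieve this by choosing the indices almost uniformly at random, so that the later effects cancel.

Let $K\ge1$ be an absolute constant, to be fixed in Lemma 5.3. In this section the constants $C$, and those in $O(\cdot)$, do not depend on $K$, and $n$ is large in terms of $K$. Put

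$$\kappa=n^{1/11},\quad h=\lceil\kappa^2\rceil,\quad \eta=\frac h{\sqrt n},\quad a=\lceil6\kappa\sqrt n\log n\rceil,\quad \omega=\sqrt{\frac{2ah}{n}}.$$

Note that

$$\kappa^4=o(\sqrt n),\qquad \kappa\omega=O\big(n^{-1/44}\sqrt{\log n}\big). \tag{7}$$

Assume that $k\le\kappa$ and $M:=kr\le\bar m/4$. Number the steps $t=0,\dots,M-1$, and set

$$\delta_t=\begin{cases}K/\sqrt n&\text{in the last step of a round},\\ K/(\kappa\sqrt n)&\text{otherwise}.\end{cases}$$

The state before step $t$ has $N_t:=|B_t|=n-4t\ge n/2$ and $\beta_t=\prod_{\tau<t}(1-\delta_\tau)$.

### 5.1. The strategy

Let $\Pi_t$ restrict a vector to $B_t$ and then subtract its mean. With the indices and the vector $w$ of step $t$, put $\hat w^t=w/(w_i-w_j)$. For $\tau<t$ define vectors $\phi^{\tau,t}\in\mathbb R^{B_t}$ by

$$\phi^{\tau,\tau+1}=\Pi_{\tau+1}\hat w^\tau,\qquad \phi^{\tau,t+1}=\Pi_{t+1}\big(\phi^{\tau,t}-(\phi^{\tau,t}_i-\phi^{\tau,t}_j)\hat w^t\big), \tag{8}$$

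where $i,j$ are the indices of step $t$. Define $\tilde\phi^{\tau,t}$ in the same way from $u,i',j'$. All these vectors are orthogonal to $e$ and are known before step $t$.

Call $l\in B_t$ *heavy* if $|\phi_l|>\omega\|\phi\|$ for some $\phi\in\{\phi^{\tau,t},\tilde\phi^{\tau,t}\}$ with $t-a\le\tau<t$. There are at most $2a/\omega^2=n/h$ heavy indices.

At the start of a round with scaling $G$, let $\mathcal G$ be the span of its right-hand sides. Each of the $k$ steps proceeds as follows, with $\pi,\bar G$ taken from Lemma 4.1 for the current state.

1. Enlarge $\mathcal G$, if necessary, so that $\dim\pi(\mathcal G)$ equals the number of remaining steps in the round, including this one.
2. The entry $((I+\gamma\bar G)^{-1})_{ll}$ decreases continuously from $1$ to $0$ as $\gamma$ increases. Let $\gamma_l$ be the value at which it equals $1/2$. Sort the non-heavy indices by increasing $\gamma_l$. Split them into consecutive blocks $I_1,\dots,I_h$ of equal size, omitting fewer than $h$ indices.
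3. Draw $b$ uniformly from $\{1,\dots,h-1\}$. Put $\gamma=\max_{l\in I_b}\gamma_l$ and $H=(I+\gamma\bar G)^{-1}$.
4. Choose a unit vector $\xi\in H\pi(\mathcal G)$. Except in the last step of the round, choose $\xi\perp e$; the space then has dimension at least two.
5. Draw an admissible quadruple uniformly from $I_b^2\times I_{b+1}^2$. Draw one of the two roots $\lambda$ with equal probabilities. Apply Lemma 4.3 with $\delta=\delta_t$.

Admissible quadruples exist. Indeed, the vectors $\xi$, $H\xi$, $He/\sqrt n$ and the columns of $H$ have norm at most one. Each therefore has at most $\eta^{-2}=n/h^2$ entries exceeding $\eta$ in absolute value. Since $|I_b|\ge n/(4h)$, only a fraction $O(1/h)$ of the quadruples is inadmissible.

By Lemma 4.2(i), each step puts a new vector of $\mathcal G$ into $GU+W$. Hence $\dim\pi(\mathcal G)$ decreases, and $\mathcal G\subseteq GU+W$ at the end of the round. The adversary then answers all $k$ systems within $U\times W$.

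### 5.2. The final certificate

In the final state put

$$p=x-\beta_MEe,\qquad q=s-\beta_MFe.$$

Then $p-e\perp W$ and $q-e\perp U$. The vector $p$ is supported on $R$ and $q$ on $R'$, so $p^Tq=0$. By (4),

$$\Gamma=n-e^Tp-e^Tq=(p-e)^T(q-e)=\beta_M^2N_M. \tag{9}$$

It remains to obtain $p,q\ge0$. We treat $p$. The argument for $q$ uses $u,i',j',\tilde\phi$ in place of $w,i,j,\phi$.

With the indices of step $t$, write

$$p_i=P_t/2+d_t,\qquad p_j=P_t/2-d_t.$$

Let $\sigma_t$ be the mean of $p$ on $B_{t+1}$, and define

$$\rho_t=\beta_te^T\hat w^t-\sigma_te^T\hat w^t_{B_{t+1}}-\tfrac12(\hat w^t_i+\hat w^t_j)P_t.$$

For $\phi=\phi^{\tau,t}$ define

$$Z^{\tau,t}=\tfrac12(\phi_i+\phi_j)P_t+(\phi_i-\phi_j)\rho_t-\sigma_t(\phi_i+\phi_j+\phi_{i'}+\phi_{j'}).$$

**Lemma 5.1.** *The numbers $P_t$ and $\sigma_t$ do not depend on the random choices. They satisfy*

$$\tfrac14\beta_t\delta_tn\le P_t\le2\beta_t\delta_tn,\qquad \sum_{t\ge\tau}P_t\le\tfrac12\beta_\tau n,\qquad 0\le\sigma_t\le\beta_t. \tag{10}$$

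*Moreover,*

$$d_\tau=\rho_\tau-\sum_{\tau<t<M}Z^{\tau,t}. \tag{11}$$

**Proof.** Consider the state before step $t$. The vector $p-x$ lies in $W^\perp$ and vanishes on $R'$, so it equals $E(p_{B_t}-\beta_te)$. It is orthogonal to the vectors $Fw$ and $Fw^0$ added in this step. Thus

$$w^Tp_{B_t}=\beta_te^Tw,\qquad (w^0)^Tp_{B_t}=\beta_te^Tw^0. \tag{12}$$

Let $S_t=e^Tp_{B_t}$, so that $S_t=P_t+S_{t+1}$ and $S_M=0$. By (6), the second equation in (12) is

$$P_t+\delta_tS_{t+1}=\beta_t\big(2+\delta_t(1-\delta_t/2)N_{t+1}\big). \tag{13}$$

Multiplying by $2\beta_t$ gives

$$2\beta_tS_t-2\beta_{t+1}S_{t+1}=\beta_t^2N_t-\beta_{t+1}^2N_{t+1}.$$

Hence $2\beta_tS_t=\beta_t^2N_t-\Gamma$. So $S_t$ is not random, and $0\le S_t\le\beta_tN_t/2$. Together with (13), this proves (10).

The first equation in (12) gives

$$d_t=\rho_t-(\Pi_{t+1}\hat w^t)^Tp_{B_{t+1}}.$$

Using this identity, $\phi^{\tau,t}\perp e$ and $p_{i'}=p_{j'}=0$, we obtain

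$$(\phi^{\tau,t})^Tp_{B_t}=Z^{\tau,t}+(\phi^{\tau,t+1})^Tp_{B_{t+1}}.$$

Summing over $t$ proves (11), because $p_{B_M}=0$. □

For $\phi=\phi^{\tau,t}\neq0$ define $Y^{\tau,t}$ by

$$\|\phi-(\phi_i-\phi_j)\hat w^t\|^2=(1+Y^{\tau,t})\|\phi\|^2,$$

and put $Y^{\tau,t}=0$ if $\phi=0$. By (8),

$$\|\phi^{\tau,t+1}\|^2\le(1+Y^{\tau,t})\|\phi^{\tau,t}\|^2. \tag{14}$$

**Lemma 5.2.** *We have $|\rho_t|\le CP_t/K$. With the superscripts $\tau,t$ omitted,*

$$|\mathbb E_tZ|\le\frac{CP_t\|\phi\|}{\kappa\sqrt n},\qquad \mathbb E_tZ^2\le\frac{CP_t^2\|\phi\|^2}{n},\qquad |\mathbb E_tY|\le\frac{Ch}n,\qquad \mathbb E_tY^2\le\frac Cn.$$

*Always $|Z|\le CP_t\|\phi\|$. If $t\le\tau+a$, then $|Z|\le C\omega P_t\|\phi\|$ and $|Y|\le C\omega$.*

**Proof.** By (10) and the choice of $\xi$, we have $\beta_t|e^T\xi|\le4P_t/K$ in both kinds of step. By (7) and (10), also $\beta_th=O(P_t/\kappa)$ and $\eta=O(1/\kappa)$. Lemma 4.2 gives $\hat w^t=(\frac12+O(\eta))w$, and hence

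$$\rho_t=\tfrac12\lambda(\beta_t-\sigma_t)e^T\xi+O(P_t/\kappa).$$

This proves the bound on $\rho_t$. The two roots have mean $O(\eta)$. Therefore the expectation of $\rho_t$, given also $b$ and the quadruple, is $O(P_t/\kappa)$.

Consider any one of the four random indices. Given $b$, it takes each value with probability at most $(1+C/h)/|I_b|$. Each value can occur for only one $b$, and $(h-1)|I_b|\ge(1-C/h)N_t$. Its distribution $\chi$ thus satisfies $\chi_l\le(1+C/h)/N_t$, whence

$$\|\chi-e/N_t\|^2=\|\chi\|^2-1/N_t\le C/(hn).$$

Let $\phi_*$ be the largest absolute value of $\phi$ at the four indices. Since $\phi\perp e$, we get

$$|\mathbb E_t\phi_i|,\ |\mathbb E_t\phi_j|\le\frac{C\|\phi\|}{\kappa\sqrt n},\qquad \mathbb E_t\phi_*^2\le\frac{C\|\phi\|^2}{n}.$$

With $\sigma_t=O(P_t/\kappa)$, these facts give the bound on $\mathbb E_tZ$.

Furthermore $|Z|\le CP_t\phi_*$ and, for $\phi\ne0$, $|Y|\le C\phi_*/\|\phi\|$. This gives the second moment bounds. It also gives the pointwise bounds, since heavy indices are never drawn.

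Finally,

$$Y\|\phi\|^2=-(\phi_i-\phi_j)\big(\lambda\phi^T\xi-\nu^T(I-H)\phi+O(\eta\|\phi\|)\big)+O(\phi_*^2).$$

After averaging over the root, the first and third terms in the bracket contribute $O(\eta\|\phi\|^2/\sqrt n)=O(h\|\phi\|^2/n)$. Given $b$, the vector $(I-H)\phi$ is fixed, so $\mathbb E_t(\nu^T(I-H)\phi)^2\le Ch\|\phi\|^2/n$. By the Cauchy–Schwarz inequality, the second term contributes $O(\sqrt h\|\phi\|^2/n)$. □

**Lemma 5.3.** *If $K$ is a sufficiently large absolute constant, then $p,q\ge0$ with probability $1-O(1/n)$.*

**Proof.** Fix $\tau$, and note that $\|\phi^{\tau,\tau+1}\|\le4$. We split the sum in (11) at $t=\tau+a$.

On the range $\tau<t\le\tau+a$, the sums of $|\mathbb E_tY|$ and of $\mathbb E_tY^2$ are $O(\omega^2)$, and $|Y|\le C\omega$. By Lemma 2.2 and (7), all partial sums of $Y$ are at most $1$, except with probability at most $n^{-2}$. In that event, (14) gives $\|\phi^{\tau,t}\|\le7$ throughout the range.

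Next apply Lemma 2.2 to the variables $Z^{\tau,t}\mathbf 1[\|\phi^{\tau,t}\|\le7]$ on the same range. By (10) and Lemma 5.2:

* their conditional means have absolute sum at most $C\beta_\tau\sqrt n/\kappa$;
* their conditional second moments have sum at most $CK\beta_\tau^2\sqrt n$;
* each is bounded by $CK\omega\beta_\tau\sqrt n$.

A deviation of $\beta_\tau\sqrt n/\kappa$ therefore has probability at most

$$2\exp\Big(-\frac1{CK}\min\Big\{\frac{\sqrt n}{\kappa^2},\frac1{\kappa\omega}\Big\}\Big)\le n^{-2}.$$

For the remaining range, observe that $Ch/n\le\delta_t$. Thus $\beta_t\|\phi^{\tau,t}\|^2$ is a nonnegative supermartingale. By the maximal inequality it stays below $16n^2\beta_\tau$, except with probability at most $n^{-2}$. For $t>\tau+a$ we have $\beta_t\le n^{-6}\beta_\tau$, and then

$$|Z^{\tau,t}|\le Cn\beta_t\|\phi^{\tau,t}\|\le Cn^2\sqrt{\beta_\tau\beta_t}\le C\beta_\tau/n.$$

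There are fewer than $n$ such terms.

Combining these estimates with (10) and (11), we find that with probability at least $1-3n^{-2}$,

$$|d_\tau|\le CP_\tau/K+C\beta_\tau\sqrt n/\kappa\le CP_\tau/K.$$

Fix $K$ so that the last expression is at most $P_\tau/2$. Then both entries of $p$ belonging to step $\tau$ are nonnegative. A union bound over $\tau$, for both $p$ and $q$, completes the proof. □

### 5.3. The number of rounds

**Theorem 5.4.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le k\le n^{1/11}$ and $0<\varepsilon\le n/8$. Every deterministic $\varepsilon$-accurate version of Algorithm 1 with a common scaling satisfies*

$$r\ge c\min\Big\{\frac{\bar m}k,\ \sqrt n\log\frac n\varepsilon\Big\}.$$

*For $n/4\le m\le3n/4$ this order is attained, using diagonal scalings only.*

**Proof.** We may assume that $kr\le\bar m/4$. By Lemma 5.3, some outcome of the adversary's choices has $p,q\ge0$. Since $\dim U=\dim W=2kr<\bar m$, inequality (3) applies.

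The $\delta_t$ of one round sum to at most $2K/\sqrt n$. Using (9) and $1-\delta_t\ge\exp(-2\delta_t)$, we get

$$\varepsilon\ge\frac\Gamma2\ge\frac n4\exp\Big(-\frac{8Kr}{\sqrt n}\Big).$$

The lower bound follows, because $\log(n/(4\varepsilon))\ge\frac13\log(n/\varepsilon)$.

For the upper bound, the short-step method started at $x=s=e$ reaches gap $\varepsilon$ after $O(\sqrt n\log(n/\varepsilon))$ Newton systems [21]. Alternatively, querying all unit vectors with $G=I$ determines $L$ in $\lceil n/k\rceil$ rounds. □

## 6. Complexity with different scalings

Systems with different scalings cannot be combined linearly, so we need another adversary. It adds a single constraint per round, and hides one vector from all $k$ answers at once.

In this section let $1\le k\le n/\log^3n$ and let $n$ be large. Put

$$r_0=\lfloor\sqrt{n/k}\rfloor,\qquad K=\frac{c_0\sqrt{n/k}}{\log n},$$

where $c_0>0$ is a sufficiently small absolute constant. For large $n$ we have $K\ge2$.

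We use the reweighting lemma of Cohen et al. [5]. For a subspace $Y$ and $\vartheta>0$, it provides a diagonal matrix $D$ with entries in $[0,1]$ and two properties. At most $\dim Y/\vartheta$ of its diagonal entries differ from $1$, and the orthogonal projector onto $DY$ has all diagonal entries at most $\vartheta$.

Call a vector $y$ *small* if $\|y\|_\infty\le1/8$ and $\|y\|^2\le Kk$.

**Lemma 6.1.** *Let $n/4\le|I|\le n$, and let $Y\subseteq\mathbb R^I$ be a subspace of dimension at most $5\sqrt{nk}$. There is a set $J\subseteq I$ with $|J|\le30k$ such that:*

(i) *some $f\perp Y$ has $f-K\mathbf 1_J$ small;*

(ii) *for any $k$ further vectors, some $\alpha\perp Y$ is orthogonal to all of them and differs by a small vector from a vector $y$ supported on $J$ with $\|y\|_\infty=2K$.*

**Proof.** Apply the reweighting lemma with $\vartheta=40\sqrt{k/n}$, and let $\Pi$ be the projector. The set $I'=\{l:D_{ll}=1\}$ has at least $n/8$ elements. We have $|\Pi_{lj}|\le\vartheta$ and $\sum_j\Pi_{lj}^2\le\vartheta$. For every $y$ supported on $I'$,

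$$y-D\Pi y=D(y-\Pi y)\perp Y.$$

Include each element of $I'$ in $J$ independently with probability $\rho=16k/|I'|\le\vartheta$. Put $y^0=\mathbf 1_J-\rho\mathbf 1_{I'}$. With positive probability, all of the following hold:

$$2k\le|J|\le30k,\qquad \|\Pi y^0\|^2\le Ck\vartheta,$$

$$\|\Pi y^0\|_\infty\le C\vartheta\log n,\qquad \max_l\sum_{j\in J}\Pi_{lj}^2\le C\vartheta^2\log n.$$

The first two follow from the Chebyshev and Markov inequalities. The last two follow from Bernstein's inequality and a union bound over $l$. In the third, the summands are bounded by $\vartheta$ and have total variance at most $\vartheta^2$. In the fourth, the summands and their total mean are at most $\vartheta^2$.

Fix such a $J$. Since $K\vartheta\log n=40c_0$, the vector $f=K(y^0-D\Pi y^0)$ satisfies (i).

For (ii), consider the $y\in\mathbb R^J$ for which $y-D\Pi y$ is orthogonal to the $k$ given vectors. They form a subspace of dimension at least $|J|/2$. Let $y$ be a standard Gaussian vector in it. Some coordinate of $y$ has variance at least $1/2$, so $\|y\|_\infty\ge1/4$ with probability at least $2/3$.

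Each entry of $\Pi y$ has variance at most $C\vartheta^2\log n$, and $\mathbb E\|\Pi y\|^2\le30k\vartheta$. So for some outcome with $\|y\|_\infty\ge1/4$, we also have $\|\Pi y\|_\infty\le C\vartheta\log n$ and $\|\Pi y\|^2\le Ck\vartheta$. Rescale $y$ to $\|y\|_\infty=2K$ and take $\alpha=y-D\Pi y$. □

**Theorem 6.2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le k\le n/\log^3n$ and $0<\varepsilon\le n/8$. Every deterministic $\varepsilon$-accurate version of Algorithm 1 satisfies*

$$r\ge c\min\Big\{\frac{\bar m}k,\ \sqrt{\frac nk}\ \frac{\log(n/\varepsilon)}{\log n}\Big\}.$$

**Proof.** Assume that $kr\le\bar m/36$. The adversary maintains orthogonal subspaces $U,W$, initially zero. Let

$$\mathcal A=\{q:\ q-e\perp U,\ e^Tq=n/2\}.$$

Round $t$ will produce a vector $s^t$ and an index $j_t$, called its pivot.

We group the rounds into phases of length $r_0$. A phase starts with a set $B$ of at least $n/2$ indices, a number $\beta>0$, and an affine map $\Phi:\mathbb R^B\to\mathcal A$ such that:

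* $\Phi(\zeta)_B=\beta\zeta$;
* $\Phi(\zeta)$ vanishes at all earlier pivots;
* $\Phi(\zeta)\ge0$ outside $B$ whenever $\|\zeta\|_\infty\le2n$.

Initially $B=\{1,\dots,n\}$, $\beta=1/2$ and $\Phi(\zeta)=\zeta/2$. In this first phase, membership in $\mathcal A$ requires the one additional equation $e^T\zeta=n$.

Each phase starts at $\zeta=e$ and maintains $q=\Phi(\zeta)\in\mathcal A$ and $q\ge0$. Let $\Phi_0$ be the linear part of $\Phi$.

*One round.* Let $Q_lg$ denote the $u$-part of the solution of (2) with scaling $G_l$ and $L=W^\perp$. The matrix $Q_l$ is symmetric.

Call an index of $B$ *used* if it belongs to an earlier set $J$ of this phase. Let $I$ consist of the unused indices $i$ with $|\zeta_i-1|\le1/2$. We show below that $|I|\ge n/4$.

Let $Y$ be spanned by the restrictions to $I$ of the normals of $\Phi^{-1}(\mathcal A)$ and of the vectors

$$\zeta-e,\qquad \Phi_0^TQ_lg_l,\qquad \Phi_0^TQ_l(q-e)\qquad(1\le l\le k).$$

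Then $\dim Y\le kr_0+2k+2\le5\sqrt{nk}$. Take $J$ and $f$ from Lemma 6.1, and take $\alpha$ orthogonal to the $k$ vectors $\Phi_0^TQ_l\Phi_0f$. Both $f$ and $\alpha$ are extended by zero outside $I$.

The vector $\zeta+f$ is positive on $I$, while one of $\zeta+f\pm\alpha$ has a negative entry in $J$. So for some $\varrho\in[-1,1]$, the vector $\zeta_+=\zeta+f+\varrho\alpha$ is nonnegative and vanishes at some $j_t\in J$. Define

$$s^t=\Phi(\zeta+\varrho\alpha),\qquad q_+=\Phi(\zeta_+),\qquad W_+=W+\mathbb R(s^t-e).$$

Answer all $k$ systems as if $L=W_+^\perp$, and let $U_+$ be spanned by $U$ and the answers $u_l$. Since $s^t\in\mathcal A$, we have $U_+\perp W_+$.

Each answer has the form $u_l=Q_l(g_l-\lambda_l(s^t-e))$ for a scalar $\lambda_l$, and $s^t-e=q-e+\varrho\Phi_0\alpha$. Our orthogonality conditions therefore give $\Phi_0f\perp u_l$. Hence $q_+=s^t+\Phi_0f$ belongs to the new set $\mathcal A$.

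An entry of $\zeta$ changes only while its index is in $I$. Thus unused entries stay in $[1/4,7/4]$, and used entries stay in $[0,3K+2]$. In particular $q_+\ge0$.

Let $V$ be the sum of $(\zeta_i-1)^2$ over the unused indices. Since $f+\varrho\alpha\perp\zeta-e$, a round increases $V$ by at most

$$\|(f+\varrho\alpha)_J\|_1+\|(f+\varrho\alpha)_{I\setminus J}\|^2\le CKk.$$

During a phase, at most $4V+30kr_0=O(n/\log n)$ indices therefore leave $I$. This verifies $|I|\ge n/4$.

*A new phase.* Let $B'$ be the set of unused indices at the end of a phase. Let $y_l$ be the rows of a basis matrix for the span of $e$ and the normals of $\Phi^{-1}(\mathcal A)$. They have at most $kr_0+2$ components.

Choose a basis $(y_i)_{i\in R_1}$ of maximum volume among $(y_l)_{l\in B'}$. By Cramer's rule, $y_l=\sum_{i\in R_1}c_{li}y_i$ with $|c_{li}|\le1$ for all $l\in B'$.

By Carathéodory's theorem there are a set $R_2\subseteq B'\setminus R_1$ with $|R_2|\le kr_0+2$, and numbers $z_l\ge0$, such that

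$$\sum_{l\in R_2}z_ly_l=\sum_{l\in B'\setminus R_1}\zeta_ly_l.$$

Since $e$ was included in the span, $\sum z_l\le2n$.

Put $B_+=B'\setminus(R_1\cup R_2)$ and $\theta=1/(8n^2)$. For $\zeta'\in\mathbb R^{B_+}$ define

$$\Psi(\zeta')_i=\begin{cases}\theta\zeta'_i,&i\in B_+,\\ \zeta_i-\theta\sum_{l\in B_+}c_{li}\zeta'_l,&i\in R_1,\\ z_i,&i\in R_2,\\ \zeta_i,&i\in B\setminus B'.\end{cases}$$

Then $\sum_i\Psi(\zeta')_iy_i=\sum_i\zeta_iy_i$. If $\|\zeta'\|_\infty\le2n$, then $\Psi(\zeta')$ is nonnegative outside $B_+$ and $\|\Psi(\zeta')\|_\infty\le2n$.

So $B_+$, $\theta\beta$ and $\Phi\circ\Psi$ can start the next phase. A phase removes at most $36kr_0$ indices, so at least $n/2$ always remain.

*The certificate.* Let $\beta_t$ be the value of $\beta$ in round $t$. It is at least $\beta_*=\frac12(8n^2)^{-r/r_0}$. By construction,

$$s^t_{j_\tau}=0\ \ (\tau<t),\qquad s^t_{j_t}\le-K\beta_t/2,\qquad 0\le s^t_{j_\tau}\le2\beta_t\ \ (\tau>t).$$

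Let $y$ be supported on the pivots and solve the triangular system $y^Ts^t=-1$, $1\le t\le r$. Backward substitution gives

$$0<y_{j_t}\le\frac4K\Big(\frac1{2\beta_*}+\sum_{\tau>t}y_{j_\tau}\Big),\qquad\text{so}\qquad 1+e^Ty\le\frac{(1+4/K)^r}{2\beta_*}.$$

Put $\Gamma=n/(2+2e^Ty)$ and $p=\Gamma y\ge0$. Since $e^Ts^t=e^Tq=n/2$, we have $(p-e)^T(s^t-e)=0$ for every $t$, and $n-e^Tp-e^Tq=\Gamma$. Both $U$ and $W$ have dimension at most $kr<\bar m$. Thus (3) gives

$$\varepsilon\ge\frac\Gamma2\ge\frac n4\exp\Big(-Cr\sqrt{k/n}\,\log n\Big),$$

and the theorem follows. □

## 7. Concluding remarks

For deterministic methods based on Newton systems, and within the range of Theorem 5.4, combining kernel directions cannot improve the order of the short-step bound. Theorem 6.2 limits more aggressive parallel schemes. For example, take $m=\lfloor n/2\rfloor$ and $\varepsilon=1$. A method that spends only $O(1)$ rounds on each halving of the gap must then solve $\Omega(n/\log^3n)$ systems per round.

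The hard instances have real data and depend on the algorithm. Our proofs say nothing about randomized algorithms or about algorithms that inspect $A$ directly. We do not claim that the exponent $1/11$ is best possible, or that Theorem 6.2 is tight.
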